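# Passive-Aggressive Learning Without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss bound of Crammer et al. (2006) for the PA-II algorithm depends on an aggressiveness parameter. With the parameter chosen in hindsight, the bound becomes $V=\inf_{\mathbf u}(R\|\mathbf u\|+U(\mathbf u))^2$, where $R$ is the largest instance norm and $U(\mathbf u)^2$ is the cumulative squared hinge loss of $\mathbf u$. We show that the price of not knowing this parameter is $\ln V$, up to an additive constant. Our first algorithm takes no parameters, runs 73 passive-aggressive learners, and suffers cumulative squared loss $V+O(1+\log V)$ on every sequence. Our second attains $V+\ln V+O(1)$ with a polylogarithmic number of learners. No algorithm, even a randomized one, can guarantee less than $V+\ln V-8$. The first guarantee extends to regression, uniclass prediction and multiclass categorization.

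## 1. Introduction

This paper studies how closely an online classifier can approach the guarantee of a perfectly tuned passive-aggressive algorithm. Consider a sequence of examples whose instances have norm at most $R$. For a competitor $\mathbf u$, write $W=R\|\mathbf u\|$ and let $U^2$ be its cumulative squared hinge loss. Theorem 5 of Crammer et al. (2006) bounds the cumulative squared hinge loss of PA-II with parameter $C$ by

$$F_{\mathbf u}(\eta)=\frac{W^2}{\eta}+\frac{U^2}{1-\eta},\qquad\text{where }\ \eta=\frac{2CR^2}{1+2CR^2}. \tag{1}$$

The infimum over $\eta$ is $(W+U)^2$, but the best $\eta$ depends on the entire sequence. For every fixed $\eta$, there is a ratio $U/W$ at which Eq. (1) is at least twice this infimum.

We give algorithms which attain $(W+U)^2$ for all competitors at once, up to an additive logarithm. The coefficients of $U^2$, $WU$ and $W^2$ are all preserved, and the simpler algorithm keeps the linear time and memory of PA-II. We also prove that the logarithm is necessary and determine its coefficient.

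The expression $(W+U)^2$ has a long history. Cesa-Bianchi et al. (1996) obtained it for tuned gradient descent with the square loss. Freund and Schapire (1999) showed that it bounds the number of mistakes of the Perceptron, which needs no tuning. Their bound does not control the loss. The self-confident algorithms of Auer et al. (2002) adapt to $U$, given a bound on the norm of the competitor, with larger constants in the excess loss. Parameter-free methods (Orabona, 2014; Orabona and Pál, 2016) adapt to the norm, and their bounds multiply the excess loss by logarithmic factors. A geometric grid of learning rates, as in van Erven and Koolen (2016), loses a constant factor in the excess loss.

The closest work we know is that of Vovk (2006) on regression. He merges kernel predictors over their regularization parameter and obtains a sharp leading term of order $W\sqrt T$ over $T$ rounds, with a logarithmic overhead. The same idea applies to PA-II, but it is expensive. With $k$ fixed values of $\eta$, the best instance of Eq. (1) can exceed $(W+U)^2$ by $(W+U)^2/k^2$. A logarithmic overhead therefore calls for roughly $\sqrt T$ learners.

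We avoid this cost by moving a small grid. Following the primal-dual view of Shalev-Shwartz and Singer (2007), we regard the state of a learner as a lower bound on $F_{\mathbf u}$. This lower bound is affine in $\eta$ and holds for every $\eta$, whichever value produced it. A new learner can therefore start from the state of an old one without revisiting any examples. A concavity argument shows that the total cost of all the moves is logarithmic, however many there are. Between moves we combine the learners with the aggregating algorithm (Vovk, 2001).

Sec. 2 fixes notation and Sec. 3 presents the two algorithms, which we analyze in Sec. 4. Sec. 5 contains the lower bounds. Sec. 6 treats other prediction problems, and Sec. 7 discusses what remains open.

## 2. Problem Setting

On round $t$ the algorithm receives $\mathbf x_t\in\mathbb R^n$ and outputs a score $p_t\in\mathbb R$. It then receives $y_t\in\{-1,+1\}$ and suffers the loss $\ell_t=\max\{0,1-y_tp_t\}$. We write $L_t=\sum_{s\le t}\ell_s^2$. This quantity also bounds the number of rounds on which the sign of the score is wrong. Define

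$$R_t=\max_{s\le t}\|\mathbf x_s\|,\qquad U_t(\mathbf u)^2=\sum_{s\le t}\max\{0,1-y_s\,\mathbf u\cdot\mathbf x_s\}^2,$$

with $R_0=0$. For a sequence of length $T\ge1$, we use $W=R_T\|\mathbf u\|$ and $U=U_T(\mathbf u)$ in Eq. (1). Our benchmark is

$$V=\inf_{\mathbf u}\big(R_T\|\mathbf u\|+U_T(\mathbf u)\big)^2 .$$

Taking $\mathbf u=\mathbf 0$ shows that $V\le T$. Also $V\ge1$, since the loss of $\mathbf u$ on the first round is at least $1-W$.

Let $\operatorname{clip}(a)$ be the point of $[-1,1]$ nearest to $a$. Clipping a score never increases its loss, and for $p_t\in[-1,1]$ we have $\ell_t^2=(y_t-p_t)^2$. Our scores are combinations of clipped linear scores, so they are not linear in $\mathbf x_t$. Thm. 8 shows that a deterministic algorithm needs this freedom.

Running times count operations on real numbers, including $\exp$ and $\ln$. We use the convention $0/0=0$.

## 3. Binary Classification Algorithms

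Both algorithms maintain several *learners*. Learner $j$ has a position $\eta_j\in\mathbb R$, a weight $\omega_j>0$ and a *state*. A state is a tuple $S=(\boldsymbol\theta,A,P,Q)$ consisting of a vector and three scalars. Its *line* is the affine function

$$G_S(\eta)=2A-\eta P-(1-\eta)Q .$$

A learner at position $\eta$ uses the weight vector $\eta\boldsymbol\theta/R_t^2$. Fig. 1 gives the part common to both algorithms. For instances of equal norm and $\eta\in(0,1)$, step 4 is the PA-II update applied to the loss of the clipped score.

> For $t=1,2,\dots$
>
> 1. Receive $\mathbf x_t$ and compute $p_{t,j}=\operatorname{clip}(\eta_j\,\boldsymbol\theta_j\cdot\mathbf x_t/R_t^2)$ for each learner $j$.
> 2. Output
> $$p_t=\frac12\ln\frac{\sum_j\omega_j\exp(p_{t,j}-p_{t,j}^2/2)}{\sum_j\omega_j\exp(-p_{t,j}-p_{t,j}^2/2)} .$$
> 3. Receive $y_t$. Set $\alpha_j=1-y_tp_{t,j}$ and multiply $\omega_j$ by $e^{-\alpha_j^2/2}$.
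> 4. Replace the state $(\boldsymbol\theta,A,P,Q)$ of learner $j$ with
> $$\Big(\boldsymbol\theta+\alpha_jy_t\mathbf x_t,\ \ A+\alpha_j,\ \ P+2\alpha_jy_t\,\boldsymbol\theta\cdot\mathbf x_t/R_t^2+\alpha_j^2,\ \ Q+\alpha_j^2\Big).$$
> 5. Apply the rule of Zoom-I or Zoom-II, which may replace the learners.

**Figure 1:** The common part of the two algorithms.

The *deficit* of a finite set of states at time $t$ is the concave, piecewise linear function $\eta\mapsto L_t-\max_S G_S(\eta)$. We denote the deficit of the learners by $D_t^-$ after step 4 and by $D_t$ after step 5. The *pool* of round $t$ consists of the states just before and just after step 4. Since $p_t\in[-1,1]$, the deficit of the pool satisfies

$$\tilde D_t=\min\{D_t^-,\ D_{t-1}+\ell_t^2\}\le\min\{D_t^-,\ D_{t-1}+4\}. \tag{2}$$

New learners take their states from the pool. An *epoch* is the stretch of rounds between two replacements.

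**Zoom-I.** This variant keeps a level $i\in\mathbb Z$ and a center $m\in\mathbb R$. Write $d=65i+\frac12$ and use the local coordinate $\xi=2^i(\eta-m)$. An epoch begins with a pool whose deficit satisfies

$$\tilde D\le d-|\xi|\quad\text{on }\mathbb R. \tag{3}$$

Initially $i=0$, $m=\frac12$, and the pool consists of $(\mathbf 0,0,1,0)$ and $(\mathbf 0,0,0,1)$. Its deficit is $\min\{\eta,1-\eta\}$, so Eq. (3) holds. We verify Eq. (3) for later epochs in Sec. 4.

If the minimum of finitely many affine functions is nonpositive on $\mathbb R$, then some convex combination of at most two of them is nonpositive on $\mathbb R$. To find it, go to a maximizer of the minimum and combine the pieces active there so that their slopes cancel. Eq. (3) thus provides convex combinations $S^+$ and $S^-$ of pool states whose deficits are at most $d-\xi$ and $d+\xi$, respectively.

We place 73 learners of equal weight at $\xi=13j$, for $j=-36,\dots,36$. Those with $j\ge0$ start from $S^+$ and the others from $S^-$. The grid ends at $\pm K$, where $K=468$. The epoch continues as long as

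$$D_t^-\le d+48-h(\xi)\quad\text{on }\mathbb R,\qquad\text{where } h(\xi)=\min\Big\{|\xi|,\frac{|\xi|+K}{2}\Big\}. \tag{4}$$

If Eq. (4) fails at a point $\xi^\dagger$, a new epoch begins from the current pool, with the following changes.

- If $|\xi^\dagger|\le K$, move the center to the midpoint of the grid cell containing $\xi^\dagger$, and then increase $i$ by one.
- If $|\xi^\dagger|>K$, move the center to $\xi=-\operatorname{sign}(\xi^\dagger)K/2$, and then decrease $i$ by one.

Zoom-I has no input and uses $O(n)$ time per round and $O(n)$ memory.

**Zoom-II.** The second variant follows the shape of the deficit more closely. We first describe a single *run*, which is specified by a closed interval $I\subseteq[0,1]$ and a number $\delta\in(0,\frac13]$. Set

$$\beta=\frac{1-\delta}{2},\qquad \varepsilon=10^{-14}\delta,\qquad k=\Big\lceil\frac{512}{\varepsilon}\ln\frac1\varepsilon\Big\rceil .$$

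To begin an epoch from a pool with deficit $\tilde D$, compute

$$Z=\frac1{|I|}\int_Ie^{\beta\tilde D},\qquad \varphi=\frac{e^{\beta\tilde D}}{|I|\,Z}.$$

Then $\varphi$ is a log-concave probability density on $I$. Let $H$ be its maximum, attained at $m$. Place a learner at each of the points

$$\eta_j=m+j\varepsilon/H,\qquad |j|\le k,\quad \eta_j\in I. \tag{5}$$

Learner $j$ receives the weight $\varphi(\eta_j)$ and a pool state whose line is highest at $\eta_j$. The first pool contains only the zero state, so initially $Z=1$. A new epoch begins after round $t$ whenever

$$\frac1{|I|}\int_Ie^{\beta\tilde D_t}\le Z. \tag{6}$$

In particular, $Z$ never increases. The integrands are piecewise exponential, so the integrals have closed forms.

Zoom-II takes an upper bound $\bar T\ge2$ on the number of rounds and sets $\delta=1/(3+\ln\bar T)$. For each integer $0\le i\le\log_2\bar T$ it performs one run on $[0,2^{-i}]$ and one on $[1-2^{-i},1]$. Each run computes deficits from its own cumulative loss. The scores of the runs are combined by steps 2 and 3 of Fig. 1, with initial weights $2^{-i/2}$. These weights imitate the arcsine prior of Krichevsky and Trofimov (1981). There are $O(\log\bar T)$ runs, each with $O(\delta^{-1}\log\delta^{-1})$ learners, and a round takes $O(n\log^3\bar T)$ time.

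## 4. Analysis

We start with three lemmas that serve both variants. Call a state *valid at time $t$* if $P,Q\ge0$, $\|\boldsymbol\theta\|^2\le PR_t^2$, and

$$A-\boldsymbol\theta\cdot\mathbf u\le\sqrt Q\;U_t(\mathbf u)\quad\text{for all }\mathbf u .$$

**Lemma 1** *Every state $S$ created up to time $T$ satisfies $G_S(\eta)\le F_{\mathbf u}(\eta)$ for all $\mathbf u$ and all $\eta\in(0,1)$. Moreover, step 4 increases the line of learner $j$ at $\eta_j$ by at least $\alpha_j^2$.*

**Proof** The initial states are valid. The valid states form a convex set, and this set grows with $t$. Step 4 also preserves validity. Indeed, with $\mathbf z=y_t\mathbf x_t$ and $\alpha=\alpha_j\ge0$,

$$\|\boldsymbol\theta+\alpha\mathbf z\|^2\le PR_t^2+2\alpha\,\boldsymbol\theta\cdot\mathbf z+\alpha^2R_t^2,$$

and by the Cauchy-Schwarz inequality,

$$A+\alpha-(\boldsymbol\theta+\alpha\mathbf z)\cdot\mathbf u\le\sqrt Q\,U_{t-1}(\mathbf u)+\alpha\max\{0,1-\mathbf u\cdot\mathbf z\}\le\sqrt{Q+\alpha^2}\;U_t(\mathbf u).$$

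Hence every state is valid at time $T$. For such a state,

$$2A\le2\sqrt P\,W+2\sqrt Q\,U\le\eta P+\frac{W^2}{\eta}+(1-\eta)Q+\frac{U^2}{1-\eta},$$

which is the first claim. The increase of the line at $\eta_j$ equals $2\alpha(1-\eta_j\boldsymbol\theta\cdot\mathbf z/R_t^2)-\alpha^2$. If $\alpha>0$, the term in parentheses is at least $\alpha$, and the second claim follows. ■

**Lemma 2** *Suppose that learner $j$ begins an epoch with weight $\omega_j^0$, and that its own state then has deficit $d_j$ at $\eta_j$. On every round $t$ of the epoch,*

$$\sum_j\omega_j^0\exp\Big(\frac{D_t^-(\eta_j)-d_j}{2}\Big)\le\sum_j\omega_j^0 .$$

**Proof** We use the standard mixability inequality for the square loss,

$$\sum_j\omega_je^{-(y-p_{t,j})^2/2}\le e^{-(y-p_t)^2/2}\sum_j\omega_j\qquad(y=\pm1). \tag{7}$$

To verify it, note that the ratio of the two sides is the weighted average of $\exp\big((y-p_t)a_j-a_j^2/2\big)$, where $a_j=p_{t,j}-p_t$. The choice of $p_t$ makes this ratio the same for both labels. For a random label with mean $p_t$, its expectation is at most one by Hoeffding's lemma. This proves Eq. (7).

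Let $X_j$ be the sum of $\ell_s^2-\alpha_j^2$ over the rounds $s\le t$ of the epoch. Iterating Eq. (7) gives $\sum_j\omega_j^0e^{X_j/2}\le\sum_j\omega_j^0$. By Lemma 1, $D_t^-(\eta_j)\le d_j+X_j$. ■

**Lemma 3** *Fix $\mathbf u$, let $v=(W+U)^2$, and let $\nu\ge1$. There exist $s\in[\frac1{2\nu},\frac12]$ and a closed interval $J\subset(0,1)$, contained in $[0,2s]$ or in $[1-2s,1]$, such that*

$$|J|=\tfrac14\sqrt{s/\nu}\ge\frac1{6\nu}\qquad\text{and}\qquad F_{\mathbf u}\le v+\frac{4v}{\nu}\ \text{ on }J .$$

**Proof** With $\eta^\star=W/(W+U)$, a direct calculation gives

$$F_{\mathbf u}(\eta)=v+v\,\frac{(\eta-\eta^\star)^2}{\eta(1-\eta)} .$$

By symmetry, assume that $\eta^\star\le\frac12$. Take $s=\max\{\eta^\star,\frac1{2\nu}\}$ and $J=[s,\,s+\frac14\sqrt{s/\nu}]$. Since $1/\nu\le2s$, we have $J\subseteq[s,\frac32s]$, so $\eta(1-\eta)\ge s/4$ on $J$. Also $s-\eta^\star\le\frac1{2\nu}\le\sqrt{s/(2\nu)}$, so $0\le\eta-\eta^\star\le\sqrt{s/\nu}$ on $J$. ■

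We can now analyze Zoom-I. Each refinement of the grid adds 65 to the bound on the deficit, and each coarsening takes 65 away. Only the net level matters.

**Theorem 4** *On every sequence of examples, Zoom-I satisfies*

$$L_T\le V+94\ln V+700 .$$

**Proof** We first show by induction that Eq. (3) holds at the start of every epoch. Suppose it holds for the current one. The new learners have deficit at most $d-|\xi|$, which is below the right-hand side of Eq. (4). Let $t$ be the first round of the epoch on which Eq. (4) fails. Write $\Delta=D_t^--d$ and $\tilde\Delta=\tilde D_t-d$, as functions of $\xi$. Eq. (2) gives

$$\tilde\Delta\le\Delta\qquad\text{and}\qquad\tilde\Delta\le52-h . \tag{8}$$

Since $2\ln73<9$, Lemma 2 gives

$$\Delta(\xi)\le9-|\xi|\quad\text{at every grid point}. \tag{9}$$

Suppose first that $|\xi^\dagger|\le K$. Then $\Delta(\xi^\dagger)>48-|\xi^\dagger|$, so $\xi^\dagger$ lies in the interior of a grid cell. Let $\xi^\circ$ be the midpoint of that cell. By Eq. (9), $\Delta\le22-|\xi^\dagger|$ at both endpoints of the cell. Thus $\Delta$ drops by more than 26 from $\xi^\dagger$ to each endpoint, over a distance of at most 13. By concavity, it continues to drop at rate at least 2 beyond each endpoint.

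Outside the cell we therefore have $\Delta\le22-2|\xi-\xi^\circ|$. Inside it, Eq. (8) gives $\tilde\Delta\le52\le65-2|\xi-\xi^\circ|$. Hence

$$\tilde\Delta\le65-2|\xi-\xi^\circ|\quad\text{on }\mathbb R,$$

which is Eq. (3) at level $i+1$ with the new center.

Suppose next that $\xi^\dagger>K$, the case $\xi^\dagger<-K$ being symmetric. The concave function $\Delta(\xi)-9+(\xi+K)/2$ is nonpositive at $K$ and positive at $\xi^\dagger$. It is therefore nonpositive for all $\xi\le K$. Using Eq. (8) for $\xi\ge K$, we obtain $\tilde\Delta\le52-(\xi+K)/2$ on $\mathbb R$. Since $h(\xi)\ge|\xi|/2$, we also have $\tilde\Delta\le52+\xi/2$. Taking the smaller of these two bounds,

$$\tilde\Delta\le52-\frac K4-\frac12\Big|\xi+\frac K2\Big|=-65-\frac12\Big|\xi+\frac K2\Big| .$$

This is Eq. (3) at level $i-1$ with the new center, and the induction is complete.

It follows that $D_T\le d+48-|\xi|/2$ for the final level and center, whether or not round $T$ ends an epoch. By Lemma 1, for all $\mathbf u$ and $\eta\in(0,1)$,

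$$L_T\le F_{\mathbf u}(\eta)+48.5+65i-2^{i-1}|\eta-m| .$$

Apply Lemma 3 with $\nu=\max\{v,1\}$, and choose $\eta\in J$ with $|\eta-m|\ge1/(12\nu)$. Writing $a=2^i/(24\nu)$, we get

$$L_T\le v+52.5+65\log_2(24\nu)+(65\log_2a-a).$$

The last term is less than 333 for every $a>0$, and $65\log_224<299$. Therefore

$$L_T\le v+94\ln\max\{v,1\}+700. \tag{10}$$

Taking the infimum over $\mathbf u$ proves the theorem. ■

For Zoom-II we need to control the deficit between the grid points when Eq. (6) fails. The following lemma, proved in Appendix A, provides this control.

**Lemma 5** *Let $\varphi$ and $f$ be positive, continuous, log-concave functions on $I$. Suppose that $\int_I\varphi=1$ and that $\varphi$ attains its maximum $H$ at $m$. Let $\eta_j$ be the points in Eq. (5), and define $E(\eta)=10^9H\exp(-H|\eta-m|/512)$. If*

$$\sum_j\varphi(\eta_j)\Big(\frac{f(\eta_j)}{\varphi(\eta_j)}\Big)^{1/(1-\delta)}\le\sum_j\varphi(\eta_j)\qquad\text{and}\qquad\int_I\min\{f,e^2E\}\ge1,$$

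*then $f\le E$ on $I$.*

**Theorem 6** *On every sequence of at most $\bar T$ examples, Zoom-II satisfies*

$$L_T\le V+\ln V+102 .$$

**Proof** Consider a single run. We claim that at the end of every round,

$$\frac{e^{\beta D_t}}{|I|\,Z}\le E\quad\text{on }I, \tag{11}$$

where $Z$ and $E$ belong to the epoch then in force.

When an epoch has just begun, let $f$ be the left-hand side of Eq. (11). Then $f\ge\varphi$, with equality at the grid points. Eq. (13) in Appendix A gives $\varphi\le E$. Both conditions of Lemma 5 follow, so $f\le E$.

Now suppose that Eq. (11) holds at time $t-1$ and that round $t$ does not end the epoch. Let $f=e^{\beta D_t^-}/(|I|Z)$. Since $\beta/(1-\delta)=\frac12$, Lemma 2 is precisely the first condition of Lemma 5. Since $4\beta\le2$, Eq. (2) and the failure of Eq. (6) give

$$\int_I\min\{f,e^2E\}\ge\frac1{|I|Z}\int_Ie^{\beta\tilde D_t}>1 .$$

Lemma 5 applies again, and the claim is proved.

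We have $Z\le1$ and $\int E\le1024\cdot10^9<e^{28}$. Integrate Eq. (11) over a subinterval $J\subseteq I$ and use Lemma 1. The cumulative squared loss of the run is then at most

$$\sup_JF_{\mathbf u}+\frac1\beta\Big(28+\ln\frac{|I|}{|J|}\Big). \tag{12}$$

It suffices to consider competitors with $v=(W+U)^2\le\bar T$, since $\mathbf u=\mathbf 0$ is one of them. Apply Lemma 3 with $\nu=v$, and choose $i$ such that $2s\le2^{-i}<4s$. As $1/\bar T\le2s\le1$, one of the runs has an interval $I\supseteq J$ of length $2^{-i}$.

The initial weights of the runs sum to less than 7. By Eq. (7), the loss of Zoom-II exceeds that of the chosen run by at most $2\ln(7\cdot2^{i/2})$. Moreover,

$$7\cdot2^{i/2}\,\frac{|I|}{|J|}=\frac{28\cdot2^{-i/2}}{\sqrt{s/v}}\le56\sqrt v .$$

Using Eq. (12) and $2\le1/\beta\le2+3\delta\le3$, we conclude that

$$L_T\le v+4+3(28+\ln56)+\Big(1+\frac{3\delta}2\Big)\ln v\le v+\ln v+102,$$

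because $\delta\ln v\le1$. ■

We close the section by comparing these bounds with those of Crammer et al. (2006). Up to the additive terms, Thms. 4 and 6 imply their Theorem 5 for every $C$ simultaneously, as well as the separable bound $W^2$ of their Theorem 2. They also replace the bound $(W+2U)^2$ of their Theorem 3 with $(W+U)^2$, without assuming normalized instances. A user who favors a particular $C$ can combine clipped PA-II with either variant through Eq. (7), and keep both guarantees at an additive cost of $2\ln2$.

## 5. Lower Bounds

We now show that Thm. 6 is optimal up to its additive constant. After a prefix of orthogonal instances, all values of $\eta$ are equally good. We then let $\eta$ be the unknown parameter of a one-dimensional regression problem. The use of a random parameter for regression lower bounds follows Vovk (2001), and the use of the van Trees inequality follows Gaillard et al. (2019).

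We need the inequality in the following form (Gill and Levit, 1995). Let $\eta$ have a smooth density $\lambda$ on $[0,1]$ that vanishes at both endpoints, and let $I_0=\int(\lambda')^2/\lambda$. Suppose that an observation takes finitely many values, with positive probabilities that are smooth in $\eta$, and has Fisher information $\mathcal I(\eta)$. Then every estimator satisfies $\mathbb E(\hat\eta-\eta)^2\ge1/(I_0+\mathbb E\,\mathcal I(\eta))$.

Both constructions below have $R_T=1$ and begin with $N$ orthonormal instances. On each of these rounds, the margin and the loss of any $\mathbf u$ sum to at least one. The triangle inequality then gives $\|\mathbf u\|+U\ge\sqrt N$, so $V\ge N$.

**Theorem 7** *For every $N\ge1$ and every algorithm, possibly randomized, there is a sequence of $T=2N$ examples with unit-norm instances in $\mathbb R^{2N}$ such that $N\le V\le2N$ and*

$$\mathbb E\,L_T\ge V+\ln V-8 .$$

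**Proof** We may assume that the scores lie in $[-1,1]$. We draw the sequence at random. For $t\le N$, let $\mathbf x_t=\mathbf e_t$, with independent uniform labels. The expected squared loss on each of these rounds is at least one. Put $\mathbf a=N^{-1/2}\sum_{t\le N}y_t\mathbf e_t$.

Draw $\eta$ independently from the density $2\sin^2(\pi\eta)$, for which $I_0=4\pi^2$. For $t=1,\dots,N$, let

$$q_t=\sqrt{\frac t{2N}},\qquad\mathbf x_{N+t}=\frac{q_t}{\sqrt N}\,\mathbf a+\sqrt{1-\frac{q_t^2}N}\;\mathbf e_{N+t}.$$

Given $\eta$, draw the labels $y_{N+t}$ independently with means $\eta q_t$, and write $r_t=y_{N+t}-\eta q_t$.

To bound $V$, consider the competitor

$$\mathbf u=\eta\sqrt N\,\mathbf a+\sum_{t=1}^N\frac{\eta\,r_t}{\sqrt{1-q_t^2/N}}\,\mathbf e_{N+t}.$$

Its loss is $1-\eta$ on each of the first $N$ rounds and at most $(1-\eta)|r_t|$ on round $N+t$. Let $\Sigma=N+\sum_tr_t^2/(1-q_t^2/N)$. Then $\|\mathbf u\|=\eta\sqrt\Sigma$ and $U\le(1-\eta)\sqrt\Sigma$, so $V\le\Sigma$. Since $\mathbb E\,r_t^2\le1$ and $1/(1-q_t^2/N)\le1+1/N$,

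$$\mathbb E\,V\le N+\sum_t\mathbb E\,r_t^2+1 .$$

On round $N+t$, the expected squared loss of the algorithm is $\mathbb E\,r_t^2+q_t^2\,\mathbb E(p_{N+t}/q_t-\eta)^2$. Condition on its internal randomness and on the first $N$ labels. Then $p_{N+t}/q_t$ is an estimator of $\eta$ based on $t-1$ labels. Let $H_t=\sum_{s\le t}q_s^2=t(t+1)/(4N)$. The Fisher information of these labels is

$$\sum_{s<t}\frac{q_s^2}{1-\eta^2q_s^2}\le\frac{H_{t-1}}{1-q_t^2}.$$

The van Trees inequality now yields

$$\mathbb E[L_T-V]\ge\sum_{t=1}^N\frac{q_t^2}{I_0+H_{t-1}}-\sum_{t=1}^N\frac{q_t^4}{I_0+H_{t-1}}-1 .$$

The first sum is at least $\ln(1+H_N/I_0)\ge\ln(N/(16\pi^2))$. Each term of the second sum is at most $q_t^4/H_t\le1/N$. Hence

$$\mathbb E[L_T-V]\ge\ln(2N)-\ln(32\pi^2)-2\ge\ln(2N)-8 .$$

Some fixed sequence attains at least this average, and $V\le T=2N$ for every sequence. ■

The next theorem explains why we use nonlinear scores. Without them, a deterministic algorithm loses a constant factor.

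**Theorem 8** *Suppose that a deterministic algorithm chooses $\mathbf w_t$ before seeing $\mathbf x_t$ and outputs $p_t=\mathbf w_t\cdot\mathbf x_t$. For every positive multiple $N$ of 4, there is a sequence in $\mathbb R^{N+1}$ with $R_T=1$, $V\ge N$ and $L_T\ge\frac{21}{20}V$.*

**Proof** On each of the first $N$ rounds, present a unit vector orthogonal to $\mathbf w_t$ and to all earlier instances, with label $+1$. These rounds contribute $N$ to $L_T$. Let $\mathbf a=N^{-1/2}\sum_{t\le N}\mathbf x_t$. Continue for at most $N/4$ rounds as follows. If $\mathbf w_t\cdot\mathbf a<\sqrt N/2$, present $(\mathbf a/\sqrt N,+1)$, on which $\ell_t^2\ge\frac14$. Otherwise present $(\mathbf a,-1)$, on which $\ell_t^2\ge1+N/4$, and stop.

If the second case never occurs, then $L_T\ge\frac{17}{16}N$, while $\mathbf u=\sqrt N\mathbf a$ shows that $V\le N$. If it occurs on round $N+j$, then $L_T\ge(5N+j)/4$, while $\mathbf u=\mathbf 0$ shows that $V\le N+j$. The ratio of these two quantities is at least $\frac{21}{20}$ for $j\le N/4$. ■

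## 6. Regression, Uniclass and Multiclass Problems

The analysis of Zoom-I uses little that is specific to binary labels. Suppose that the loss of a weight vector on round $t$ is a nonnegative convex function $c_t(\mathbf w)$, with a Lipschitz constant that is known before the prediction is made. Let $R_t$ be the largest of these constants so far. Set $U_t(\mathbf u)^2=\sum_{s\le t}c_s(\mathbf u)^2$ and define $V$ as before.

We call the problem *$B$-clippable* if there is a convex set of predictions with two properties. First, for every outcome, the loss is convex on this set and takes values in $[0,B]$. Second, each $\mathbf w$ can be mapped, before the outcome is seen, to a prediction in the set whose loss is at most $c_t(\mathbf w)$. The following problems of Crammer et al. (2006) are clippable.

- **Regression** with the $\epsilon$-insensitive loss and $|y_t|\le Y$. Clip the prediction to $[-Y,Y]$. Here $B=2Y$ and the Lipschitz constant is $\|\mathbf x_t\|$.
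- **Uniclass prediction** with $\|\mathbf y_t\|\le Y$. Project onto the ball of radius $Y$. Here $B=2Y$ and the Lipschitz constant is 1.
- **Single-label multiclass categorization** with features $\Phi$. Subtract the largest score from all scores, and raise every score below $-1$ to $-1$. Here $B=2$, for any number of labels, and the Lipschitz constant is $\max_{a,b}\|\Phi(\mathbf x_t,a)-\Phi(\mathbf x_t,b)\|$.

**Theorem 9** *For every $B$-clippable problem with known $B$, a version of Zoom-I with 73 learners satisfies*

$$L_T\le V+94B^2\ln(1+V/B^2)+700B^2 .$$

**Proof** Dividing all losses by $B$ divides $L_T$ and $V$ by $B^2$, so assume that $B=1$. In step 2, output the weighted average of the clipped predictions. The function $a\mapsto e^{-a^2/2}$ is concave and decreasing on $[0,1]$. Jensen's inequality therefore gives the analogue of Eq. (7).

For a learner with weight vector $\mathbf w=\eta_j\boldsymbol\theta/R_t^2$, let $\alpha\le c_t(\mathbf w)$ be the loss of its clipped prediction, and let $-\mathbf z$ be a subgradient of $c_t$ at $\mathbf w$. In step 4, use $\mathbf z$ in place of $y_t\mathbf x_t$ and increase $A$ by $\alpha(c_t(\mathbf w)+\mathbf z\cdot\mathbf w)$. Since $\|\mathbf z\|\le R_t$ and $c_t(\mathbf w)+\mathbf z\cdot(\mathbf w-\mathbf u)\le c_t(\mathbf u)$, validity is preserved as before. The line increases at $\eta_j$ by $2\alpha c_t(\mathbf w)-\alpha^2\ge\alpha^2$.

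Thus Lemmas 1 and 2 and Eq. (2) all hold, and the derivation of Eq. (10) is unchanged. ■

## 7. Discussion

The optimally tuned bound of PA-II can be attained without tuning at an additive price of $\ln V+O(1)$, and this price cannot be lowered by more than a constant. A price of the same order is achievable with a fixed number of weight vectors.

We have not optimized the constants or run experiments. The grid constant of Zoom-II is far too large for practical use, and the role of that variant is to show that the exact price is attainable with polylogarithmic overhead. We do not know whether $V+\ln V+O(1)$ is possible with a fixed number of learners. Another open question is the best ratio $L_T/V$ for deterministic linear scores with known $R_T$. Thm. 8 and Eq. (1) place it between $21/20$ and $2$.

## Appendix A. Proof of Lemma 5

We use two elementary facts. Let $g$ be a positive, continuous, log-concave function on a compact interval, with integral $z$ and with maximum $M$ attained at $m'$. Extend $g$ by zero to $\mathbb R$. Then

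$$g(\eta)\le M\exp\big(1-M|\eta-m'|/z\big), \tag{13}$$

$$\Big|\varepsilon\sum_{j\in\mathbb Z}g(j\varepsilon)-z\Big|\le\varepsilon M. \tag{14}$$

For Eq. (13), write $g(\eta)=Me^{-r}$. Log-concavity on the segment from $m'$ to $\eta$ gives

$$z\ge M|\eta-m'|\int_0^1e^{-rs}\,ds\ge\frac{M|\eta-m'|}{1+r}.$$

For Eq. (14), note that each superlevel set of $g$ is an interval. Its length differs by at most $\varepsilon$ from $\varepsilon$ times the number of points of $\varepsilon\mathbb Z$ that it contains. Integrating over the levels gives the claim.

We now prove the lemma. By translation and rescaling, assume that $m=0$ and $H=1$. Then $\varphi(\eta)\le\min\{1,e^{1-|\eta|}\}$. Let $\psi=\min\{f,e^2E\}$. This function is log-concave, with integral $z\ge1$ and with maximum $M\le10^9e^2$ attained at some point $m'$. It suffices to prove that $\psi\le E$, since this forces $f=\psi$. Write $[g]=\varepsilon\sum_jg(\eta_j)$, with the sum taken over the grid in Eq. (5).

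*The functions $\psi$ and $\varphi$ overlap.* By the choice of $k$,

$$\varepsilon\sum_{|j|>k}\psi(j\varepsilon)\le2\cdot10^9e^2\int_{k\varepsilon}^\infty e^{-\eta/512}\,d\eta\le1024\cdot10^9e^2\varepsilon .$$

Together with Eq. (14), this gives $\big|[\psi]-z\big|\le1025\cdot10^9e^2\varepsilon\le\delta/8$. Similarly, $[\varphi]\le1+\varepsilon\le1+\delta/8$.

The function $\Lambda(r)=[\varphi\,(\psi/\varphi)^r]$ is log-convex. With $\rho=1/(1-\delta)$, the first hypothesis gives $\Lambda(\rho)\le\Lambda(0)\le1+\delta/8$. Hence $\Lambda(1)\le1+\delta/8$, and so $z\le2$. On the other hand, $\Lambda(1)\ge z-\delta/8\ge1-\delta/8$.

Let $\gamma=2\delta/(1+\delta)\ge\delta$, so that $1=\gamma/2+(1-\gamma)\rho$. By log-convexity,

$$\Lambda(\tfrac12)^\gamma\ge\frac{1-\delta/8}{1+\delta/8}\ge1-\frac\delta4 .$$

Bernoulli's inequality now gives

$$\big[\sqrt{\varphi\psi}\big]=\Lambda(\tfrac12)\ge(1-\delta/4)^{1/\delta}\ge\tfrac34. \tag{15}$$

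*The maximum of $\psi$ is bounded.* Apply Eq. (14) to $\sqrt\psi$, and bound its integral using Eq. (13) for $\psi$. Since $\varphi\le1$,

$$\frac34\le\big[\sqrt\psi\big]\le\varepsilon\sqrt M+\frac{4\sqrt e\,z}{\sqrt M}\le\frac14+\frac{8\sqrt e}{\sqrt M}.$$

Therefore $M\le256e<700$.

*The mass of $\psi$ lies near the origin.* In the same way, $[\varphi^{1/4}]\le\varepsilon+8e^{1/4}\le12$. By Eq. (15), some grid point $\eta^\circ$ satisfies $\psi(\eta^\circ)^{1/2}\varphi(\eta^\circ)^{1/4}\ge\frac1{16}$. It follows that

$$M\ge\psi(\eta^\circ)\ge\frac1{256}\qquad\text{and}\qquad\varphi(\eta^\circ)\ge16^{-4}\,700^{-2}.$$

The first bound gives $M/z\ge1/512$, and the second gives $|\eta^\circ|\le26$. Eq. (13) at $\eta^\circ$ shows that $\exp(M|\eta^\circ-m'|/z)\le256eM$. Applying Eq. (13) once more, together with the triangle inequality, we obtain for every $\eta\in I$,

$$\psi(\eta)\le256e^2M^2e^{-|\eta-\eta^\circ|/512}\le256e^2\cdot700^2\,e^{26/512}\,e^{-|\eta|/512}<10^9e^{-|\eta|/512}=E(\eta).\qquad■$$

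## References

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1):48–75, 2002.

N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3):604–619, 1996.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *Algorithmic Learning Theory*, 2019.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

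R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

F. Orabona. Simultaneous model selection and optimization through parameter-free stochastic learning. In *Advances in Neural Information Processing Systems 27*, 2014.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *Advances in Neural Information Processing Systems 29*, 2016.

S. Shalev-Shwartz and Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69:115–142, 2007.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *Advances in Neural Information Processing Systems 29*, 2016.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. In *Theory and Applications of Models of Computation*, 2006.
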